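# Faithfulness for VARMA processes with discrete innovations: A sharp threshold at the Lyapunov dimension

Claude

*Autonomous unpublished manuscript*

**Abstract.** The global Markov property of a VARMA process with instantaneous effects does not require the innovations to have a density, whereas almost sure faithfulness has been studied for Gaussian innovations. We ask what becomes of faithfulness when the innovations take finitely many values. First, almost every such process is shown to be unfaithful. Second, we locate the failure. Let $k$ be the integer part of the Lyapunov dimension of the process, and assume that it is smaller than the number of autoregressive roots. For almost all coefficients, no conditional independence holds given at most $k$ variables, while any $k+1$ variables determine the entire past of the process. This describes all conditional independencies between single variables. In addition, the resulting violations of faithfulness reveal the order of the instantaneous effects.

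## 1 Introduction

Constraint-based causal discovery rests on two properties. The global Markov property turns separations in a graph into conditional independencies, and faithfulness asserts that there are no others. Faithfulness is usually justified by showing that it fails only on a negligible set of parameters. This is known for linear Gaussian networks [21], for discrete networks [17] and, under regularity conditions, for many other classes [4]. Deterministic relations [7] and equalities between parameters [3] are known obstructions.

For time series, the global Markov property was proven for VAR processes in [22] and for a class of mixing processes in [11]. González-Pérez [8] extended it to VARMA processes with instantaneous effects, and stressed that the innovations need not be absolutely continuous. The faithfulness theorem of [8], however, assumes them to be Gaussian. It is then natural to ask whether almost sure faithfulness survives for discrete innovations.

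It does not. The main purpose of this work is to find the exact size of the conditioning set at which faithfulness breaks down, and the independencies which hold from there on. The answer depends only on the entropy of the innovations and the moduli of the autoregressive roots.

This work is organized as follows. Section 2 introduces the model. Section 3 states the main theorem and compares it with results from fractal geometry. Section 4 gives consequences for instantaneous effects and instrumental variables, and Section 5 discusses what remains open. The proofs are in Appendix A.

## 2 Preliminaries

### 2.1 VARMA processes with discrete innovations

**Definition 1 (adapted from [8]).** Fix $d,p\ge1$ and $q\ge0$, and let $n=dp$. We consider the stationary solution in $\mathbb R^d$ of
$$S_t=A_0S_t+A_1S_{t-1}+\dots+A_pS_{t-p}+\varepsilon_t+B_1\varepsilon_{t-1}+\dots+B_q\varepsilon_{t-q}.$$
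The innovations $\varepsilon_t$ are i.i.d. with independent components, each of which is non-constant and takes finitely many values. Their law is fixed throughout. We denote its support by $D$ and its Shannon entropy by $h$.

The parameter space $\Theta$ consists of all $\theta=(A_0,\dots,B_q)$ such that $A_0$ is strictly lower triangular and the roots $\lambda_1,\dots,\lambda_n$ of
$$\det\big((\mathrm{Id}-A_0)\lambda^p-A_1\lambda^{p-1}-\dots-A_p\big)=0\tag{1}$$
lie in the open unit disc. "Almost every $\theta$" refers to Lebesgue measure on $\Theta$.

The nodes of the full-time marginalized ADMG of [8] are the variables $S_t^l$. Its directed edges correspond to the non-zero entries of the $A_j$, and bi-directed edges join nodes whose equations share an innovation. The process is *faithful* if every conditional independence between finite disjoint sets of nodes is an $m$-separation. We only need the fact that adjacent nodes are never $m$-separated.

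We write $S_s^i\prec S_t^l$ if $s<t$, or if $s=t$ and $i<l$. When no free coefficient vanishes, this total order is the ancestral order of the graph. The last node of a finite set $B$ is denoted by $\max B$.

### 2.2 The Lyapunov dimension

**Definition 2.** Order the roots so that $|\lambda_1|\ge\dots\ge|\lambda_n|$, and let $\chi_i=-\log|\lambda_i|$. The *threshold* of the process is
$$k=\max\{m\in\{0,\dots,n\}:\ \chi_1+\dots+\chi_m<h\}.$$

For almost every $\theta$, this is the integer part of the Lyapunov dimension (see [6]), capped at $n$. The case $k<n$ is then the case $h<-\log|\det A_p|$.

## 3 Faithfulness for VARMA processes with discrete innovations

### 3.1 Almost sure unfaithfulness

**Example 1 (cf. [1]).** Let $S_t=\alpha S_{t-1}+\varepsilon_t$, where $\varepsilon_t$ is a fair sign and $0<|\alpha|<1/2$. Then $\varepsilon_t$ is the sign of $S_t$. Hence $S_t$ determines its whole past, and the adjacent nodes $S_{t-2},S_{t-1}$ are independent given $S_t$.

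The example uses a small coefficient. Unfaithfulness itself requires no such restriction.

**Proposition 1.** For almost every $\theta$ the following holds. Let $B_*$ consist of the $n$ nodes at $p$ consecutive times, let $b_0$ be a later node, and let $B=B_*\cup\{b_0\}$. Two distinct nodes $a,b\notin B$ which come after $B_*$ are independent given $B$ if and only if $a\prec b_0$ or $b\prec b_0$. In particular, the process is not faithful.

### 3.2 The threshold

Proposition 1 is elementary, because $n$ nodes eliminate the infinite past by linear algebra. Our main result concerns arbitrary conditioning sets, including much smaller ones.

**Theorem 1 (Conditional independence under discrete innovations).** For almost every $\theta\in\Theta$, the following holds for every finite set of nodes $B$ and all distinct nodes $a,b\notin B$.

1. If $|B|\le\min(k,n-1)$, then $a$ and $b$ are dependent given $B$.
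2. If $k<n$ and $|B|>k$, then every node $\preceq\max B$, and its innovation, is almost surely a function of $B$. Moreover,
$$a\perp\!\!\!\perp b\mid B\iff a\prec\max B\ \text{ or }\ b\prec\max B.$$

When $k<n$ the two cases are exhaustive. No condition is placed on the positions of the nodes in $B$, and the moving average part need not be invertible.

**Corollary 1.** For almost every $\theta$, the smallest conditioning set in a violation of faithfulness has size $k+1$ if $k<n$. It has size $n$ or $n+1$ if $k=n$.

**Example 2.** For a bivariate VAR(1) process driven by fair signs, $h=\log4$. For almost all coefficients with $|\lambda_1|<1/4$, every single node determines its past. For almost all coefficients with $|\lambda_1\lambda_2|<1/4<|\lambda_1|$, no independence holds given one node, whereas any two nodes determine their past.

**Remark 1.** The bound $n-1$ in part 1 cannot be removed. Let $S_t=\alpha S_{t-1}+\varepsilon_t+\beta\varepsilon_{t-1}$ with fair signs and $1/2<\alpha<1$, so that $k=n=1$. On the open set $|\alpha+\beta|<1-\alpha$ we have $\varepsilon_t=\operatorname{sign}S_t$. The process is then a Markov chain, and $S_{t-1}\perp\!\!\!\perp S_{t+1}\mid S_t$.

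### 3.3 A comment on self-affine measures

The autoregressive state of the process has a self-affine law. Dimension formulas under exponential separation were obtained by Hochman [9] on the line, and by Rapaport [18] and Z. Feng [6] for diagonal systems. Barański, Gutman and Śpiewak [2] showed that almost every linear map into $\mathbb R^m$ is almost surely injective for a measure of dimension less than $m$.

These results suggest the value of the threshold, but they do not give Theorem 1. A set of nodes is a specific linear observation, which varies together with the measure, and its dimension does not decide whether it is injective. Nor do they address conditional dependence.

Our proof borrows from this literature. Lemmas 3 and 5 adapt the entropy method of [9, 18], with ideas from [5, 10, 14, 23]. Lemma 2(c) is an Erdős–Kahane argument, as in [20], and Lemma 6 uses the splitting of Shmerkin [19]. The steps specific to this work are the passage from dimension to exact recovery in Section A.4 and the dependence argument in Section A.6.

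## 4 Instantaneous effects and instrumental variables

Non-Gaussianity is known to help in identifying instantaneous effects [12]. Here conditional independencies alone identify their order.

**Corollary 2.** For almost every $\theta$:

1. The conditional independencies determine the causal order of the components.
2. Suppose that $k<n$, that $|B|>k$, and that $\max B$ immediately precedes $a$. The total causal effect of $a$ on a contemporaneous node $b\succ a$ equals $\operatorname{Cov}(b,a\mid B)/\operatorname{Var}(a\mid B)$.

**Remark 2.** The rank condition for instrumental variable regression in [8] involves $\mathbb E[\operatorname{Cov}(\mathcal X,\mathcal I\mid\mathcal B)]$, defined through possibly non-linear conditional expectations. If $k<n$ and $|\mathcal B|>k$, then by Theorem 1 every instrument preceding $\max\mathcal B$ contributes a zero column to this matrix.

## 5 Conclusions and future work

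With discrete innovations, almost every VARMA process is Markov but unfaithful to its graph. When $k<n$, Theorem 1 decides every conditional independence between two nodes. When $k=n$, we have not classified the independencies given $n$ or more nodes. Graphs with prescribed zero coefficients, and singular innovations with infinite support, are also left open.

## A Proofs

Positive constants $c,C$ may change from line to line.

### A.1 Generic coefficients

Write $S_t=\sum_{j\ge0}\Psi_j\varepsilon_{t-j}$ and $F=(D-D+D-D)\setminus\{0\}$. For $0<s\le1$, let $\theta_s$ be obtained by multiplying $A_j$ and $B_j$ by $s^j$. This multiplies $\Psi_j$ by $s^j$ and every root by $s$.

If the roots are simple and non-zero, partial fractions give, for $j>q$,
$$\Psi_j=\sum_{i=1}^n\lambda_i^jv_iw_i^\top=V\Lambda^jR^jW.$$
Here $v_i$ spans the kernel of the matrix in (1) at $\lambda_i$. In the real form on the right, $\Lambda=e^{-\chi}$ with $\chi=\operatorname{diag}(\chi_i)$. The matrix $R$ is block diagonal, with an entry $\pm1$ for each real root and a rotation for each conjugate pair. We call the corresponding coordinate subspaces of $\mathbb R^n$ *blocks*.

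**Lemma 1.** Almost every $\theta$ has the following properties.

- **(G1)** The roots are simple and non-zero. Only conjugate roots have equal modulus, and the argument of a non-real root is an irrational multiple of $\pi$.
- **(G2)** $w_i^\top y\ne0$ for all $i$ and all $y\in F$.
- **(G3)** Every square matrix $(\lambda_i^tv_i^l)$, with rows indexed by distinct nodes $S_t^l$ and columns by distinct $i$, is invertible.
- **(G4)** For $y\in F$, we have $(\Psi_jy)^l\neq0$ unless $j=0$ and $y^1=\dots=y^l=0$.
- **(G5)** Any two nodes are correlated. If $b_0$ precedes both, they remain correlated after the innovations of all nodes $\preceq b_0$ are deleted from their MA($\infty$) representations.

*Proof.* The map from the coefficients to the monic polynomial (1) is polynomial. Diagonal $A_j$ show that its image has interior points. It is therefore a submersion off a null set, and preimages of null sets are null. This gives (G1).

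Monic complex $d\times d$ matrix polynomials of degree $p$ form a space of dimension $nd$. One with simple roots is determined by its pairs $(\lambda_i,[v_i])$, which lie in the irreducible variety $(\mathbb C\times\mathbb P^{d-1})^n$ of the same dimension. Thus a non-trivial algebraic condition on these pairs confines the matrix polynomial to a proper algebraic subset. The vanishing of a determinant in (G3) is such a condition, since the monomials $\lambda^tv^l$ are distinct.

Given (G1), property (G2) says that the Hankel matrix $(\Psi_{q+1+i+j}y)_{0\le i,j<n}$ has rank $n$. Its entries are polynomials, so one example suffices. When $A_0$ and all $B_j$ vanish, the $w_i$ are left kernel vectors. The previous argument, transposed, then provides an example.

The expressions in (G4) are non-zero polynomials. To see this, vary only $A_1$ if $j\ge1$, and only $A_0$ if $j=0$. The covariances in (G5) are analytic on the connected set $\Theta$, and are positive when all coefficients are small and positive. ∎

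*Proof of Proposition 1.* Let $B_*$ occupy times $1-p,\dots,0$, and let $b_0=S_T^l$. Iterating the equations, $b_0$ is a linear function of $B_*$ plus
$$\sum_{t=1-q}^Tc_t(\theta)\varepsilon_t,$$
where $c_t$ is polynomial and $c_t(\theta_s)=s^{T-t}c_t(\theta)$.

For $t\ge1$, $c_t$ is row $l$ of $\Psi_{T-t}$. For $t\le0$, the only term of $c_t$ involving the free matrix $B_{1-t}$ is row $l$ of $\Psi^\circ_{T-1}B_{1-t}$, where $\Psi^\circ$ is computed with all $B_j=0$. Hence $c_t(\theta)y$ is a non-zero polynomial for $y\in F$, unless $t=T$ and $y^1=\dots=y^l=0$.

Terms with different $t$ scale differently, so they cannot cancel identically. As $D$ is finite, for almost every $\theta$ the sum determines all innovations from time $1-q$ up to that of $b_0$. Every node between $B_*$ and $b_0$ is thus a function of $B$. Two nodes after $b_0$ are conditionally correlated by (G5). ∎

### A.2 Normal forms and scaling

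Put $\xi_j=\varepsilon_{-j}$ and $Z=\sum_{j\ge0}\Lambda^jR^jW\xi_j$. Let $K$ be the compact group generated by $R$, with its Haar probability measure. The map $\kappa\mapsto\kappa R$ on $K$ is uniquely ergodic. The letter $P$ always denotes an orthogonal projection commuting with $\Lambda$, and $\chi(P)=\operatorname{tr}(\chi P)$.

A *series of type $(P,\kappa)$* is a vector
$$X=\sum_{j\ge0}\Lambda^jU_j\xi_j,\qquad U_j=PU_j,\qquad U_j-P\kappa R^jW\to0.$$
For example, $P\kappa Z$ is such a series. We write
$$X^{(N)}=\sum_{j\ge0}\Lambda^jU_{N+j}\xi_j,\qquad X_{<N}(\delta)=\sum_{j<N}\Lambda^jU_j\delta_j.$$
The series is *separated* if, for every $\eta>0$, there is $C$ with the following property: for large $N$, no ball of radius $e^{-CN}$ contains $X_{<N}(\delta)$ for more than $e^{\eta N}$ words $\delta\in(D-D)^N$. By translation, the same then holds for words in $D^N$.

Let $B$ consist of $m$ nodes at times $\le0$, where $1\le m\le n$. For large $j$, the coefficient of $\xi_j$ in $B$ has the form $V_B\Lambda^jR^jW$. By (G3), the first $r$ columns of $V_B$ have rank $\min(m,r)$ whenever coordinate $r$ ends a block.

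Row reduction therefore turns $V_B$ into a map $\widehat V:\mathbb R^n\to\operatorname{ran}P$ such that $\widehat V-P$ sends each block into earlier blocks. Here $\operatorname{ran}P$ consists of the first blocks, the last one possibly cut down to a line, and $\chi(P)=\chi_1+\dots+\chi_m$.

The same invertible operations turn $B$ into a series $X$ of type $(P,\mathrm{Id})$, which we call its *normal form*. Indeed, for large $N$,
$$U_N=Q_NW,\qquad X^{(N)}=Q_NZ,\qquad Q_N:=\Lambda^{-N}\widehat V\Lambda^NR^N=PR^N+o(1).\tag{2}$$

After rescaling the nodes, passing to $\theta_s$ replaces $\Lambda$ by $s\Lambda$ and leaves $R,W,P,U_j$ unchanged. It also preserves (G1)–(G4).

**Lemma 2.** Let $\theta$ satisfy (G1)–(G4). For almost every $s\in(0,1)$, the following holds at $\theta_s$.

- **(a)** All normal forms are separated. For every $P\ne0$, the series $P\kappa Z$ is separated for almost every $\kappa$.
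- **(b)** If the support of $\delta\in(D-D)^{\mathbb N}$ has lower density zero and $\sum_j(\Psi_j\delta_j)^l=0$, then every term of this sum vanishes.
- **(c)** For every $L\ge1$, the Fourier transform of the law of $Z^\circ=\sum_{L\mid j}\Lambda^jR^jW\xi_j$ is $O(|\zeta|^{-\alpha})$ for some $\alpha>0$.

*Proof.* If a power series $g$ has coefficients bounded by $M$ and $|g(0)|\ge c$, then for $r<1$,
$$\operatorname{Leb}\{\rho\in[0,r]:|g(\rho)|\le\epsilon\}\le C\epsilon^{\alpha},\tag{3}$$
where $C,\alpha>0$ depend only on $M,c,r$. Indeed, Jensen's formula bounds the number of zeros in a slightly larger disc. After these are divided out, Harnack's inequality bounds the quotient from below.

(a) Take a unit vector $u\in\operatorname{ran}P$ in the block of some $\lambda_i$. The $u$-coordinate of the series is $\sum_j\rho^jc_j(\delta_j)$. Here $\rho=s|\lambda_i|$, and $c_j(y)=\langle u,\kappa R^jWy\rangle+o(1)$ does not depend on $s$.

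Call $j$ exceptional if $\min_{y\in F}|c_j(y)|<c$. By (G1), (G2) and equidistribution, the exceptional indices have arbitrarily small upper density when $c$ is small.

Two distinct words of length $N$ which agree at the exceptional indices give values differing by $\rho^{j_0}g(\rho)$, with $j_0<N$ and $|g(0)|\ge c$. There are only exponentially many such $g$. By (3) and Borel–Cantelli, for almost every $s$ all these differences exceed $e^{-CN}$ for large $N$. This proves separation.

For the second assertion, Fubini's theorem shows that, for almost every $s$, the scalar series $\langle u,Z\rangle$ is separated for almost every unit vector $u$ of each block. It remains to note that $\kappa^{-1}u$ is either $\pm u$ or uniformly distributed on a circle.

(b) Fix $l$, the position $j_0$ and value of the first non-zero term at $\theta$, and $r<1$. If the sum vanishes at $s\le r$, its truncation at $N$, divided by $s^{j_0}$, is $O(r^N)$. By (3), each truncation allows a set of $s$ of measure $O(r^{\alpha N})$. For small $\eta$, there are at most $r^{-\alpha N/2}$ words with at most $\eta N$ non-zero letters. Borel–Cantelli and a countable union finish the proof.

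(c) Let $A=(\Lambda R)^L$ at $\theta$, and restrict $\sigma=s^L$ to a short interval away from zero. The matrix $A$ is normal and has simple eigenvalues. Let $f(z)=\sum f_iz^i$ be its characteristic polynomial. Fix $0\ne y\in D-D$, and put
$$\zeta_j=(\sigma A^\top)^j\zeta,\qquad x_j=\langle\zeta_j,Wy\rangle.$$
The Fourier transform is bounded by $\prod_j(1-c\|x_j\|^2)$, where $\|\cdot\|$ is the distance to $\mathbb Z$. By (G2), $Wy$ is cyclic for $A$. Let $N$ be the first index with $|\zeta_N|\le1$, so that $N\asymp\log|\zeta|$ for large $\zeta$.

Consider a second pair $(\sigma',\zeta')$ with sequence $x'$, and let $\Delta_j=\max_{0\le i<2n}|x_{j+i}-x'_{j+i}|$. We have
$$\sum_if_i\sigma'^{-i}x'_{j+i}=0,\qquad\sum_if_i\sigma'^{-i}x_{j+i}=\langle f(\sigma A/\sigma')^\top\zeta_j,Wy\rangle.$$
The singular values of $f(\sigma A/\sigma')$ are comparable to $|\sigma-\sigma'|$. Subtracting these identities at $n$ consecutive indices, and using cyclicity, gives
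$$|\sigma-\sigma'|\,|\zeta_j|\le C\Delta_j.\tag{4}$$
Solving the recurrences of $x$ and $x'$ backwards now yields $|x_{j-1}-x'_{j-1}|\le C\Delta_j$.

Consequently, the nearest integers to $x_j,\dots,x_{j+2n-1}$ leave boundedly many choices for the nearest integer to $x_{j-1}$. For a small constant $\tau$, they leave only one if all of $x_{j-1},\dots,x_{j+2n-1}$ are within $\tau$ of $\mathbb Z$.

Consider the pairs $(\sigma,\zeta)$, with given $N$, for which $\|x_j\|>\tau$ for at most $\eta N$ indices $j<N+2n$. They produce at most $e^{O(\eta\log(1/\eta))N}$ sequences of nearest integers. By (4) with $j=0$, each sequence confines $\sigma$ to an interval of length $Ce^{-cN}$. For small $\eta$ these lengths are summable. So, for almost every $\sigma$ and all large $\zeta$, the product is at most $(1-c\tau^2)^{\eta N}$. ∎

The set of parameters at which Theorem 1 fails is Borel, since conditional expectations are limits along finite partitions. The images of $\Theta$ under the linear isomorphisms $\theta\mapsto\theta_s$ exhaust $\Theta$ as $s\uparrow1$. By Fubini's theorem, we may therefore **assume from now on** that (G1)–(G5) and (a)–(c) hold, and that no sum $\chi_1+\dots+\chi_m$ equals $h$.

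### A.3 Entropy of a series

We work in $\operatorname{ran}P$, where $G$ denotes an independent standard Gaussian vector. For a bounded random vector $X$, let $I_t(X)$ be the mutual information between $X$ and $X+\Lambda^tG$. Let $J_t(X)$ be the Fisher information matrix of $\Lambda^{-t}X+G$. A *level-$t$ cell* is the image of a unit lattice cube under $\Lambda^t$.

We use the following standard facts.

- Up to $O(1)$, $I_t(X)$ is the entropy of the level-$t$ cell containing $X$.
- The score of $X+G$ is $-\mathbb E[G\mid X+G]$. Hence it has bounded fourth moment, $0\le J_t\le\mathrm{Id}$, and $J_t(X)$ is continuous in $t$ and in the law of $X$.
- Adding an independent vector decreases $J_t$ and increases $I_t$. Conditioning increases $J_t$ on average.
- De Bruijn's identity gives $\frac{d}{dt}I_t(X)=\operatorname{tr}\chi(\mathrm{Id}-J_t(X))$. Also, $\mathrm{Id}-J_t(X)$ is the mean conditional covariance of $\Lambda^{-t}X$ given $X+\Lambda^tG$.
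- For independent copies $Y_i$ of $Y$, all independent of $X$, submodularity [15] gives
$$I_t(X+Y_1+\dots+Y_r)-I_t(X)\le r\big(I_t(X+Y)-I_t(X)\big).\tag{5}$$

We also use Marton's inequality [16]. A law on $D^T$ at relative entropy $H$ from a product law can be coupled with it at mean Hamming distance at most $\sqrt{TH/2}$. If the mean distance is at most $\eta T$, the difference of the two words has entropy $O(\eta\log(1/\eta))T$.

**Lemma 3.** For all $\beta,M>0$ there is $\eta>0$ such that, for every $c>0$, there is $\beta'>0$ with the following property for large $T$. Let $X,Y$ be independent and bounded, with $|Y|\le M$ and $I_T(Y)\ge\beta T$. Suppose that $J_t(X)\ge c\,\mathrm{Id}$ on $[0,T]$ outside a set of measure $\eta T$. Then $I_T(X+Y)\ge I_T(X)+\beta'T$.

*Proof.* By de Bruijn's identity, there is $\gamma=\gamma(\beta)>0$ such that $\operatorname{tr}(\mathrm{Id}-J_t(Y))\ge\gamma$ on a subset of $[0,T]$ of measure $\gamma T$. Put $\eta=\gamma/2$, and fix such a $t$.

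Let $Y'$ be a conditionally independent copy of $Y$ given $Y+\Lambda^tG$, and let $v=\Lambda^{-t}(Y-Y')/2$. Then $\mathbb E|v|^2\ge\gamma/2$. Also $\mathbb E|v|^4\le C$, because $2v$ is a difference of two standard Gaussian vectors. Hence $v$ lies in the annulus $\gamma'\le|v|\le1/\gamma'$ with probability at least $\gamma'$, where $\gamma'>0$ depends only on $\gamma$. Given the unordered pair $\{Y,Y'\}$, the vector $\Lambda^{-t}Y$ is a constant plus $\pm v$, with a fair sign.

Choose $\tau$ and $r_0$ so that, for every $u$ in the annulus, a sum of $r_0$ independent fair steps $\pm\Lambda^\tau u$ has $J_0$ at most $c/8$ in the direction of $\Lambda^\tau u$. This is possible because $\lceil M'/\ell^2\rceil$ steps of length $\ell$ converge to $\mathcal N(0,M')$ as $\ell\to0$, while further steps only decrease $J_0$. By continuity, there is $\epsilon>0$ such that the bound $c/4$ holds when $u$ is perturbed by at most $\epsilon$ in each step.

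Cover the annulus by finitely many $\epsilon$-balls centred in it. For large $r$, one fixed ball contains, up to sign, at least $r_0$ out of $r$ independent copies of $v$ with probability at least $1-c/4$. Conditioning on the unordered pairs shows that $J_{t-\tau}(Y_1+\dots+Y_r)$ has an eigenvalue at most $c/2$. The numbers $r,\tau$ depend only on $\gamma$ and $c$.

The matrix $J_t(X)-J_t(X+Y_1+\dots+Y_r)$ is positive semidefinite. By the above, it has norm at least $c/2$ on a subset of $[0,T]$ of measure $\gamma T/2-\tau$. Integrate de Bruijn's identity and apply (5). ∎

**Lemma 4.** Let $\mu_M$ be probability measures and $u$ a vector. If the Fisher information of $\mu_M*g$ in direction $u$ tends to zero for one non-degenerate Gaussian density $g$, then it does so for all of them.

*Proof.* The scores have bounded fourth moments, so the condition is equivalent to $\|\mu_M*\partial_ug\|_1\to0$. This passes from $g$ to $g*f$ for every Schwartz function $f$. Such functions include all Schwartz functions with compactly supported Fourier transform, which are dense in Schwartz space. ∎

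Call $X$ *rough* if, for every $\eta>0$, there is $c>0$ such that $J_t(X)\ge c\,\mathrm{Id}$ outside a set of $t$ of upper density at most $\eta$. Since $J_t(X^{(N)})\ge J_{N+t}(X)$, Lemma 3 applies to the tails $X^{(N)}$ of a rough series, with $T=CN$ and any fixed integer $C\ge1$.

**Lemma 5.** Let $X$ be a series of type $(P,\kappa)$, and let $\mathcal E(P)=\min(h,\chi(P))$.

- **(a)** $I_N(X)=\mathcal E(P)N+o(N)$. This holds uniformly over the tails of $X$ and the series $P\kappa'Z$ with $\kappa'\in K$.
- **(b)** The mutual information $I(\xi_0;P\kappa Z)$ has mean $\mathcal E(P)$ over $\kappa\in K$.
- **(c)** If $\chi(P)>h$, then $X$ is rough.

The proof uses only that $R$ is orthogonal and commutes with $\Lambda$, that the digits $\xi_j$ are i.i.d. on a finite set, and the second assertion of Lemma 2(a).

*Proof.* **Step 1: an averaged rate.** Let $Z_{\kappa,M}=\Lambda^{-M}P\kappa R^{-M}Z$. In law, increasing $M$ adds an independent term. Thus $J_t(Z_{\kappa,M})$ decreases to a limit $J_t(\kappa)$. Define
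$$\Delta(P)=\int_K\int_0^1\operatorname{tr}\chi J_t(\kappa)\,dt\,d\kappa,\qquad\omega=\chi(P)-\Delta(P).$$
By de Bruijn's identity and invariance of Haar measure, the mean over $\kappa$ of $I_{M+1}(P\kappa Z)-I_M(P\kappa RZ)$ tends to $\omega$. By the chain rule, this difference is $I(\xi_0;P\kappa Z+\Lambda^{M+1}G)$, which increases to $I(\xi_0;P\kappa Z)$. So (b) holds with $\omega$ in place of $\mathcal E(P)$, and $\omega\le\mathcal E(P)$. The mean of $I_N(P\kappa Z)/N$ also tends to $\omega$.

**Step 2: comparison with $X$.** Discarding the first $N-M$ terms of $X$ gives, for fixed $M$ and $t\in[0,1]$,
$$J_{N+t}(X)\le J_t(Z_{\kappa R^N,M})+o(1)\qquad(N\to\infty).\tag{6}$$
Average by unique ergodicity and let $M\to\infty$. We obtain
$$I_N(X)\ge\omega N-o(N),\tag{7}$$
with the uniformity required in (a). Conversely, $J_{N+t}(P\kappa Z)\ge J_t(\kappa R^N)$. Birkhoff's theorem therefore gives $I_N(P\kappa Z)/N\to\omega$ for almost every $\kappa$.

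Suppose that $J_t(\kappa)$ is almost everywhere positive definite and that $I_N(X)/N\to\omega$. We claim that $X$ is rough. Choose $c$ so that $J_t(\kappa)>2c\,\mathrm{Id}$ outside a subset of $K\times[0,1]$ of measure less than $\eta/2$. The closed set where $J_t(Z_{\kappa,M})$ has an eigenvalue at most $2c$ is then visited by $(\kappa R^N,t)$ with upper frequency at most $\eta/2$.

The difference between the two matrices in (6) is positive semidefinite up to $o(1)$. The long-run mean of its $\chi$-weighted trace tends to zero as $M\to\infty$. For large $M$, its norm thus exceeds $c$ with upper frequency at most $\eta/2$. This proves the claim.

**Step 3: smooth directions.** Let $\Gamma_\kappa=\ker J_0(\kappa)$. Lemma 4 gives $\ker J_t(\kappa)=\Lambda^{-t}\Gamma_\kappa$. Since $J_1(\kappa)=J_0(\kappa R)$, we have $\Gamma_{\kappa R}=\Lambda^{-1}\Gamma_\kappa$.

The iterates of any subspace under $\Lambda^{-1}$ converge to an invariant subspace. As the law of $\Gamma_\kappa$ is invariant under $\Lambda^{-1}$, the subspace $\Gamma_\kappa$ is almost surely $\Lambda$-invariant. By ergodicity it equals a constant $\Gamma$.

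We now prove $\omega=\mathcal E(P)$ by induction on the rank of $P$, the case $P=0$ being trivial.

**Step 4: the case $\Gamma\ne0$.** Let $P'$ project onto the orthogonal complement of $\Gamma$ in $\operatorname{ran}P$. Write $G=G'+G''$, where $G'=P'G$. With $\operatorname{ent}$ denoting differential entropy,
$$L\Delta(P)=\int_K\lim_M\big[\operatorname{ent}(Z_{\kappa,M}+G)-\operatorname{ent}(Z_{\kappa,M}+\Lambda^LG)\big]\,d\kappa$$
for every integer $L\ge1$. By Lemma 4 and de Bruijn's identity along $\Gamma$, we may replace $\Lambda^LG$ by $\Lambda^LG'+G''$ without changing the limit.

The new bracket is an integral of Fisher informations, so it is largest at $M=0$. By the chain rule it is at most $O(1)-\operatorname{ent}(P'\kappa Z+\Lambda^LG')$. Averaging and letting $L\to\infty$, we get
$$(\chi(P)-h)^+\le\Delta(P)\le\Delta(P')=(\chi(P')-h)^+.$$
Since $\chi(P')<\chi(P)$, this forces $\chi(P)\le h$ and $\Delta(P)=0$, as required.

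**Step 5: the case $\Gamma=0$.** Choose $\kappa$ such that $X=P\kappa Z$ is separated and $I_N(X)/N\to\omega$. By Step 2, $X$ is rough.

Let $T=CN$, and let $\mathcal C$ be the level-$N$ cell of $X_{<N}(\xi)$. Its entropy is $\omega N+o(N)$. Given $\mathcal C$, the vector $\Lambda^{-N}X$ is a translate of $Y+X^{(N)}$ in law, where $Y$ is a uniformly bounded translate of $\Lambda^{-N}X_{<N}(\xi)$, independent of the tail. Averaging over $\mathcal C$ and using (7),
$$\mathbb E\,I_T(Y+X^{(N)})=I_{N+T}(X)-I_N(X)+O(1)\le I_T(X^{(N)})+o(N).$$
Lemma 3 gives $\mathbb E\,I_T(Y)=o(N)$. The level-$(N+T)$ cell of $X_{<N}(\xi)$ therefore has entropy at most $\omega N+o(N)$. By separation, this entropy is at least $(h-\eta)N$ when $C$ is large. Hence $\omega=h$.

Counting cells gives $I_N(X)\le\mathcal E(P)N+O(1)$ for every series. Together with (7), this proves (a). If $\chi(P)>h$, Step 4 shows that $\Gamma=0$, and (c) follows from Step 2. ∎

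### A.4 Proof of Theorem 1, part 2

To prove the first assertion, we may shrink $B$ to $k+1$ nodes which include $\max B=S_0^l$. Its normal form $X$ is separated and rough, and has rate $h$.

Let $\xi'$ be a conditionally independent copy of $\xi$ given $X$, and put $\delta=\xi-\xi'$. We show that $\delta$ has zero entropy rate, then that it is sparse, and finally that it vanishes.

The level-$N$ cell of $X$ has entropy $hN-o(N)$, and $\xi_{<N}$ determines it up to boundedly many choices. Hence $\xi_{<N}$ has entropy $o(N)$ given this cell. The same holds for $\xi'_{<N}$, with the same cell. Thus $H(\xi'_{<N}\mid\xi_{<N})=o(N)$. Since $\xi_{<N}$ and $\xi_{\ge N}$ are independent,
$$I(\delta_{<N};\xi_{\ge N})=o(N).$$

Fix $T=CN$. Apply Marton's inequality conditionally on $\delta_{<N}$. This gives an i.i.d. sequence $\tilde\xi$, independent of $\delta_{<N}$, whose first $T$ letters differ from those of $\xi_{\ge N}$ in $o(N)$ places on average.

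Because $X(\xi)=X(\xi')$, the vector
$$Y:=\Lambda^{-N}X_{<N}(\delta)=X^{(N)}(\xi'_{\ge N})-X^{(N)}(\xi_{\ge N})$$
is uniformly bounded. It is independent of $\tilde\xi$, and
$$X^{(N)}(\tilde\xi)+Y=X^{(N)}(\xi'_{\ge N})+X^{(N)}(\tilde\xi-\xi_{\ge N}).$$
Up to boundedly many choices, the level-$T$ cell of the right side is determined by the first $T$ letters of $\xi'_{\ge N}$ and of $\tilde\xi-\xi_{\ge N}$. These have entropies $hT$ and $o(N)$. By Lemma 5(a),
$$I_T(X^{(N)}(\tilde\xi)+Y)\le hT+o(N)\le I_T(X^{(N)})+o(N).$$
Lemma 3 yields $I_T(Y)=o(N)$. As $C$ is arbitrary, separation gives $H(\delta_{<N})=o(N)$.

By independence of the $\xi_j$,
$$\sum_{j<N}I(\delta_j;\xi_j)\le I(\delta_{<N};\xi_{<N})=o(N).$$
Given $\delta_j=y\ne0$, the letter $\xi_j$ lies in $D\cap(D+y)$, which is a proper subset of $D$. Hence $I(\delta_j;\xi_j)\ge c\,\mathbb P(\delta_j\ne0)$. By Fatou's lemma, the support of $\delta$ almost surely has lower density zero.

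Both sequences give the same value of $S_0^l$. Lemma 2(b) and (G4) now show that $\delta_j=0$ for $j\ge1$ and that $\delta_0^1=\dots=\delta_0^l=0$. A variable which agrees with its conditionally independent copy given $B$ is almost surely a function of $B$. This proves the first assertion.

The stated independencies follow, since a function of $B$ is conditionally constant. If $a,b\succ\max B$, they are conditionally correlated by (G5). ∎

### A.5 Conditional laws below the threshold

**Lemma 6.** Let $1\le|B|\le k$, with $P$ and $Q_N$ as in (2). The vectors $P\kappa Z$, and $Q_NZ$ for large $N$, have densities. Suppose that $R^N\to\kappa$ along a sequence $N\to\infty$. Along a subsequence, for almost every value $x$ of $P\kappa Z$, the density of $Q_NZ$ at $x$ is eventually positive, and
$$\mu_{N,x}:=\operatorname{Law}(\xi\mid Q_NZ=x)\longrightarrow\mu_x:=\operatorname{Law}(\xi\mid P\kappa Z=x)$$
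weakly on $D^{\mathbb N}$.

*Proof.* Let $Q$ range over all $P\kappa$ and all $Q_N$ with $N$ large. Choose $L$ with $(L-1)h>L\chi(P)$, and split $Z=Z^\circ+Z^\bullet$, with $Z^\circ$ as in Lemma 2(c). The Fourier transform of $QZ^\circ$ is $O(|\zeta|^{-\alpha})$ uniformly in $Q$, where we may take $\alpha\le2$.

Grouping its digits, $Z^\bullet$ is a series for the matrices $\Lambda^L,R^L$, with digit entropy $(L-1)h$. The closed group generated by $R^L$ has finite index in $K$, so separation is inherited. Applying Lemma 5(a) to each of $R^iZ^\bullet$, $0\le i<L$, gives
$$I_T(QZ^\bullet)=\chi(P)T+o(T)\quad\text{uniformly in }Q.\tag{8}$$

Put $\beta=\alpha\chi_1$. Call a level-$T$ cell heavy if its mass under $QZ^\bullet$ exceeds $e^{-(\chi(P)-\beta)T}$. We claim that the heavy cells have total mass at most $e^{-\beta'T}$, for some $\beta'>0$ and all large $T$.

Otherwise, conditioning on them changes the law of $\xi_{<T}$ by relative entropy at most $\beta'T$. Marton's inequality couples this conditional law with the product law, so that the difference word has entropy at most $\beta T/2$ if $\beta'$ is small. Under the product law, the cell of $QZ^\bullet$ is then determined, up to boundedly many choices, by this word and one of at most $e^{(\chi(P)-\beta)T}$ heavy cells. This contradicts (8).

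Let $\nu$ be the law of $QZ^\bullet$ restricted to the other cells, and let $g_T$ be the density of $\Lambda^TG$. Then $\nu*g_{T+1}\le Ce^{\beta T}$, so $\|\nu*g_{T+1}\|_2\le Ce^{\beta T/2}$. Moreover,
$$|\hat g_{T+1}-\hat g_T|(\zeta)\le\hat g_{T+1}(\zeta)\min(1,Ce^{-2\chi_1T}|\zeta|^2).$$
Plancherel's theorem gives
$$\|\nu*\operatorname{Law}(QZ^\circ)*(g_{T+1}-g_T)\|_2\le Ce^{-\alpha\chi_1T+\beta T/2}=Ce^{-\beta T/2}.$$
The mass outside a fixed ball is exponentially small. Adding back the heavy cells, we obtain
$$\|\operatorname{Law}(QZ)*(g_{T+1}-g_T)\|_1\le Ce^{-cT}.$$

Thus $QZ$ has a density, and its Gaussian smoothings converge to it in total variation, uniformly in $Q$. For translates of these laws, weak convergence therefore implies convergence in total variation.

Given any finite initial word of $\xi$, of length $j$, the vector $Q_NZ$ is a convergent translate of a copy of $\Lambda^jQ_{N+j}Z$. Its conditional density thus converges in $L^1$. Pass to a subsequence along which these countably many densities converge almost everywhere. Bayes' formula then gives convergence of $\mu_{N,x}$ on every cylinder. ∎

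**Lemma 7.** Suppose that $\operatorname{ran}P\subsetneq\operatorname{ran}P^+$ and $\chi(P)<h$. For almost every $\kappa$, the conditional law of $P^+\kappa Z$ given $P\kappa Z$ almost surely has no atoms.

*Proof.* Let $w(\kappa,\xi)$ be the mass which this conditional law gives to the realized value. The map $\mathcal T(\kappa,\xi)=(\kappa R,\xi_{\ge1})$ is ergodic. Conditioning additionally on $\xi_0$ changes the mass to $w\circ\mathcal T$. By Bayes' formula,
$$w\circ\mathcal T=w\,e^{\varphi},\qquad\varphi=\log\frac{\mathbb P(\xi_0\mid P^+\kappa Z)}{\mathbb P(\xi_0\mid P\kappa Z)},$$
where the probabilities are evaluated at the realized $\xi_0$. The function $\varphi$ is integrable. By Lemma 5(b), its mean is $\mathcal E(P^+)-\mathcal E(P)>0$. Its Birkhoff sums therefore tend to infinity. Since $w\le1$, it follows that $w=0$ almost everywhere. ∎

### A.6 Proof of Theorem 1, part 1

The case $B=\emptyset$ is (G5). Let $1\le m=|B|\le\min(k,n-1)$ and $a\prec b$, and suppose that $a\perp\!\!\!\perp b\mid B$. Place the last node of $B\cup\{b\}$ at time $0$, and put $\rho=|\lambda_1|$.

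**Step 1: fixing the recent innovations.** Consider the innovations $\xi_j^l$ which enter at least one of these nodes. Their coefficient vectors $\psi_{j,l}$ in $B\cup\{b\}$ are non-zero by (G4). By (G3), $V_{B\cup\{b\}}$ is injective on the first block. Together with (G2), this gives $|\psi_{j,l}|\asymp\rho^j$.

For a uniformly random unit vector $\ell$, the probability that $|\langle\ell,\psi_{j,l}\rangle|<c\rho^N$ is at most $Cc\rho^{N-j}$. For small $c$, a union bound gives, for every $N$, a unit vector $\ell_N$ such that
$$|\langle\ell_N,\psi_{j,l}\rangle|\ge c\rho^N\qquad\text{for all }j<N.$$

Condition on the event that $\langle\ell_N,(B,b)\rangle$ is at distance less than $r\rho^N$ from its largest possible value, where $r>0$ is a small constant. This event depends only on $(B,b)$, so the conditional independence is preserved.

The event forces each relevant innovation with $j<N$ to take its maximizing value. Relabel $\xi_{\ge N}$ as $\xi$. The remaining condition is
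$$E_N=\{\langle z_N,Z\rangle>\max\langle z_N,Z\rangle-r\},\qquad z_N=\rho^{-N}(\Lambda^NR^N)^\top V_{B\cup\{b\}}^\top\ell_N.$$
The vectors $z_N$ are bounded, and their limit points lie in the first block.

Let $V_a$ be the row corresponding to $a$. Suppose that the span of $V_a$ and the rows of $V_B$ contains a vector equal to $u_a$ plus terms in later blocks, where $u_a$ lies in the block containing coordinate $m+1$. Suppose the same for $b$, with a vector $u_b$. Dividing the corresponding combinations of nodes by $|\lambda_{m+1}|^N$ and removing constants, we obtain
$$a_N\perp\!\!\!\perp b_N\mid Q_NZ\qquad\text{under }\mathbb P(\cdot\mid E_N),$$
where $a_N=\langle u_a,R^NZ\rangle+o(1)$ and $b_N=\langle u_b,R^NZ\rangle+o(1)$ uniformly.

Given $\kappa\in K$, choose a sequence along which $R^N\to\kappa$, $z_N\to z$, and the conclusion of Lemma 6 holds. For almost every $x$, the variables $a_N,b_N$ are independent under $\mu_{N,x}(\cdot\mid E_N)$ whenever this law is defined.

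Let $E=\{\langle z,Z\rangle>\max\langle z,Z\rangle-r\}$. This open set contains a cylinder whose length does not depend on $\kappa$. Hence $\mathbb P(E)\ge p_0$ for a constant $p_0>0$. Every cylinder contained in $E$ is eventually contained in $E_N$.

**Step 2: coordinate $m+1$ ends a block.** Let $P^+$ project onto the first $m+1$ coordinates, and let $u\in\operatorname{ran}P^+$ be a unit vector orthogonal to $\operatorname{ran}P$. By (G3), applied to $B\cup\{a\}$ and $B\cup\{b\}$, we may take $u_a=u_b=u$.

By Lemma 7, we can choose $\kappa$, and then a typical $x$, such that $\mu_x(E)>0$ and $\langle u,\kappa Z\rangle$ has no atoms under $\mu_x$. The masses $\mu_{N,x}(E_N)$ are eventually bounded below. Thus any weak limit $\mu'$ of $\mu_{N,x}(\cdot\mid E_N)$ satisfies $\mu'\le C\mu_x$.

Independence passes to weak limits. So $\langle u,\kappa Z\rangle$ is independent of itself under $\mu'$, and hence constant. This gives an atom under $\mu_x$, a contradiction.

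**Step 3: coordinates $m+1,m+2$ form a block.** Now $P$ projects onto the first $m$ coordinates and commutes with $K$. Conditioning on $P\kappa Z$ is therefore the same as conditioning on $PZ$. Eliminating the first $m$ coordinates from $V_a$ and $V_b$ gives vectors $u_a,u_b$ in the block. They are linearly independent by (G3), applied to $B\cup\{a,b\}$.

Since $z$ lies in the first block, $E$ is a union of fibres of $PZ$. On almost every such fibre, $\mu_{N,x}(E_N)\to1$. Passing to the limit, for every $\kappa$ there is a set of fibres, of probability at least $p_0$, on which
$$\langle\kappa^{-1}u_a,Z\rangle\quad\text{and}\quad\langle\kappa^{-1}u_b,Z\rangle$$
are independent.

By (G1), there is an infinite sequence of $\kappa$ acting on the block by distinct rotations. A set of fibres of probability at least $p_0$ belongs to infinitely many of the corresponding sets. On each such fibre, independence holds for two rotations for which the four vectors above are pairwise non-parallel.

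The Darmois–Skitovich theorem [13] states that, if $U_1,U_2$ are independent and two linear combinations of them with non-zero coefficients are also independent, then both are Gaussian or constant. Since $Z$ is bounded, its component in the block is constant on these fibres. This contradicts Lemma 7, applied with the projection $P^+$ onto the first $m+2$ coordinates, which also commutes with $K$. ∎

### A.7 Proofs of the corollaries

*Proof of Corollary 1.* Part 1 of Theorem 1 excludes smaller conditioning sets. If $k<n$, apply part 2 to two adjacent nodes preceding a set of $k+1$ nodes. If $k=n$, apply Proposition 1 to two adjacent nodes between $B_*$ and $b_0$. ∎

*Proof of Corollary 2.* Let $a,b_0$ be contemporaneous. Take $B_*$ at earlier times and $b$ at a later time. By Proposition 1, $a\prec b_0$ if and only if $a\perp\!\!\!\perp b\mid B_*\cup\{b_0\}$.

For the second assertion, Theorem 1 shows that $a-\mathbb E[a\mid B]$ is the centred innovation of $a$. The stated ratio is therefore the entry of $\Psi_0=(\mathrm{Id}-A_0)^{-1}$ corresponding to $(b,a)$. This entry is the sum of the path coefficients over all directed paths from $a$ to $b$, which is the total causal effect. ∎
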